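\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title[Minimax Rates with a Known Warping Function]{Minimax Rates with a Known or Approximately Known Warping Function for I.I.D. Paths of Diffusion Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Marie and Rosier estimate a Lipschitz drift from $N$ independent diffusion paths with squared risk $O(N^{-2/3})$. They take as known the warping function $F$, the distribution function of the process averaged over $[t_0,T]$. We determine what this knowledge is worth. Let $0<t_0<T$, let the diffusion coefficient be known, smooth and elliptic, and measure the loss on a compact interval around the starting point. If $F$ is given up to a uniform error $\varepsilon\in[0,1]$, the minimax risk over the Lipschitz drifts in a large enough H\"older ball of order $\beta\geqslant1$ has exact order
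\[
N^{-1}+\min\{\varepsilon^{2\beta/(\beta+2)},N^{-2\beta/(2\beta+1)}\}.
\]
For $\varepsilon=0$, the rate $1/N$ is attained without smoothing. The matching lower bound comes from pairs of smooth drifts, at every small scale of distance, that have the same warping function on the whole line.
\end{abstract}
\maketitle
\noindent\textbf{MSC2020 subject classifications.} 62G05; 62M05; 62C20; 35R30.
\tableofcontents

\section{Introduction}
Let $X^1,\dots,X^N$ be independent, continuously observed copies of the solution of
\begin{equation}\label{sde}
X_t=x_0+\int_0^tb(X_s)ds+\int_0^t\sigma(X_s)dW_s,\qquad t\in[0,T],
\end{equation}
where $W$ is a Brownian motion. The horizon $T$ is fixed and the drift $b$ is unknown.

Drift estimation from one long ergodic path is classical (see Kutoyants \cite{K04} and Dalalyan \cite{D05}). For independent copies, nonparametric estimators were studied by Comte and Genon-Catalot \cite{CGC20}, Denis et al. \cite{DDM21}, Della Maestra and Hoffmann \cite{DMH22}, and Marie and Rosier \cite{MR23}. Minimax lower bounds at the usual nonparametric rates are given in \cite[Theorem 4.7]{DDM21} and, in several dimensions, by Huang \cite[Theorem 4.1]{H26}. They concern estimators that receive nothing but the paths.

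Fix $t_0\in(0,T)$, write $p_t$ for the density of $X_t$, and set
\[
f_b(x):=\frac1{T-t_0}\int_{t_0}^Tp_t(x)dt,\qquad F_b(x):=\int_{-\infty}^xf_b(z)dz.
\]
Following Chagny's work on regression \cite{C15}, Marie and Rosier \cite{MR24} introduced the warped kernel estimator
\[
\widehat b_{N,h}(x)=\frac1{N(T-t_0)}\sum_{i=1}^N\int_{t_0}^TK_h(F_b(x)-F_b(X_t^i))dX_t^i.
\]
Their risk bound gives the rate $N^{-2/3}$ on compact intervals for Lipschitz drifts, and they prove an oracle inequality when $t_0>0$. Both results use the true $F_b$.

In regression, the warping function is the design distribution, which says nothing about the regression function. Here it depends on $b$, so the lower bounds above do not apply. We find the optimal rate when $F_b$ is supplied with a uniform error at most $\varepsilon$. For a known smooth elliptic $\sigma$, a compact interval around $x_0$ and a large enough Lipschitz ball, it is
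\[
N^{-1}+(\varepsilon\wedge N^{-1})^{2/3}.
\]
Thus, in the setting of \cite{MR24}, the rate $N^{-2/3}$ can be improved to $N^{-1}$ and no further, while an error of size $1/N$ in the warping function cancels the whole gain. Theorem \ref{minimax} covers every H\"older exponent $\beta\geqslant1$.

The upper bounds are elementary. The difficulty is the lower bound at $\varepsilon=0$: if $F_b$ determined $b$, the minimax risk would be zero. In related problems the drift is indeed determined. This is so for a scalar stationary law (see Schwank and Drton \cite{SD26}, who also treat structured multivariate drifts), for the full flow of marginals (see Guan et al. \cite{G25}), and for final data in a parabolic boundary value problem with a monotone structure (Cen et al. \cite{CZZ25}). For inverse source problems with final data, Isakov \cite{I91} proved uniqueness under positivity conditions and showed that it can fail in general.

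Non-uniqueness alone would not be enough here, since two fixed drifts can be distinguished with exponentially small error probability. We need drifts with the same warping function whose distance has order $N^{-1/2}$, for every $N$. Theorem \ref{pairs} provides them, however small $t_0>0$ is. We show that a Jacobian determinant changes sign for birth and death chains with four states, transfer this to diffusions on $\R$, and use the change of degree argument of Krasnosel'skii \cite{K64}. Finite chains and degree theory were used by Ekstr\"om et al. \cite{EHJT13} to prove the existence of martingale diffusions with a prescribed marginal.

The estimator with parametric risk is presented in Section \ref{sec_upper}, and the two theorems in Section \ref{sec_minimax}. All proofs are in Section \ref{sec_proofs}.

\medskip\noindent\textbf{Notations and basic definitions:}
\begin{itemize}
\item $\Av[u(t)]:=(T-t_0)^{-1}\int_{t_0}^Tu(t)dt$, and $K_h:=h^{-1}K(\cdot/h)$.
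\item $\|\varphi\|_{f,A,B}^2:=\int_A^B\varphi^2f$ and $\|\varphi\|_{2,A,B}^2:=\int_A^B\varphi^2$.
\item For $\gamma>0$ and $n=\lceil\gamma\rceil-1$, the $C^\gamma$ norm is the sum of the uniform norms of the derivatives of order at most $n$ and of the $(\gamma-n)$-H\"older seminorm of the $n$-th one.
\item $C_{\rm b}^\infty(\R)$ consists of the bounded functions with bounded derivatives of all orders.
\item $(e_j)$ is the canonical basis. The constant $C$ may change from line to line.
\end{itemize}

\section{A parametric risk bound for a known warping function}\label{sec_upper}
We work under the following conditions.
\begin{assumption}\label{ass}
One has $0<t_0<T$ and $-\infty<A<x_0<B<\infty$. The function $\sigma$ is known, belongs to $C_{\rm b}^\infty(\R)$, and $\inf\sigma>0$.
\end{assumption}
For $\beta\geqslant1$ and $L>0$, let $\mathcal B(\beta,L)$ be the set of $L$-Lipschitz functions on $\R$ whose $C^\beta$ norm on $[A-2,B+2]$ is at most $L$.
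\begin{remark}\label{facts}
We use two standard facts, in which the constants are uniform over $\mathcal B(1,L)$.
\begin{enumerate}
\item By the two-sided Gaussian estimates of Menozzi et al. \cite[Theorem 1.2]{MPZ21}, $p_t(x)$ is continuous and at most $Ct^{-1/2}$ on $(0,T]\times\R$. It is bounded away from zero on $[t_0,T]\times I$ for every compact interval $I$.
\item The function $u(t,x)=\mathbb P(X_t\leqslant x)$ is a bounded solution of $\partial_tu=\frac12\partial_x(\sigma^2\partial_xu)-b\partial_xu$. Let $\gamma>0$ be non-integer. By the interior Schauder estimates \cite[Chapters III and IV]{LSU68}, a $C^\gamma$ bound for $b$ on an open interval gives a $C^{\gamma+2}$ bound for $u(t,\cdot)$ on every compact subinterval, uniformly in $t\in[t_0,T]$.
\end{enumerate}
\end{remark}
The mean probability flux through $x$ and its empirical version are
\[
J_b(x):=\frac{\mathbb P(X_T>x)-\mathbb P(X_{t_0}>x)}{T-t_0},\qquad
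\widehat J_N(x):=\frac1N\sum_{i=1}^N\frac{\mathbf 1_{X_T^i>x}-\mathbf 1_{X_{t_0}^i>x}}{T-t_0}.
\]
\begin{proposition}\label{upper}
Under Assumption \ref{ass}, every Lipschitz drift $b$ satisfies
\begin{equation}\label{flux}
bf_b=\tfrac12(\sigma^2f_b)'+J_b.
\end{equation}
The estimator $\check b_N:=[\frac12(\sigma^2f_b)'+\widehat J_N]/f_b$ is unbiased, and
\[
\mathbb E(\|\check b_N-b\|_{f_b,A,B}^2)\leqslant\frac1{N(T-t_0)^2}\int_A^B\frac{dx}{f_b(x)}.
\]
\end{proposition}
Two comments are in order.
\begin{itemize}
\item Identity \eqref{flux} is the integrated Fokker--Planck equation. Its stationary form, where $J_b=0$, underlies the estimators in \cite{K04,D05}. See Pokern et al. \cite{PSV09} for a pathwise counterpart.
\item Unlike $\widehat b_{N,h}$, the estimator $\check b_N$ uses $\sigma$. This does not affect the rate. The quadratic variations reveal $\sigma^2$ on the range of the paths, which covers $[A,B]$ outside an event of exponentially small probability. On that event, one may return $0$.
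\end{itemize}

\section{The minimax rate}\label{sec_minimax}
The first theorem shows that the random term in $\check b_N$ cannot be dispensed with.
\begin{theorem}\label{pairs}
Under Assumption \ref{ass}, for every $\beta\geqslant1$, there exist $L_0,d_0,\mathfrak c>0$ with the following property. For every $d\in(0,d_0]$, there are two bounded $C^\infty$ drifts $b,\widetilde b\in\mathcal B(\beta,L_0)$ such that
\[
F_b=F_{\widetilde b}\ \text{ on }\R,\qquad
\|b-\widetilde b\|_{2,A,B}\geqslant d/\mathfrak c,\qquad
\|b-\widetilde b\|_\infty\leqslant\mathfrak cd.
\]
\end{theorem}
Suppose now that the statistician receives the paths and a deterministic distribution function $\widetilde F$ within $\varepsilon$ of $F_b$. The minimax risk is
\[
\mathcal R_N(\varepsilon):=\inf_{\widehat b}\ \sup_{b\in\mathcal B(\beta,L)}\ \sup_{\|\widetilde F-F_b\|_\infty\leqslant\varepsilon}
\mathbb E_b\big(\|\widehat b(\widetilde F;X^1,\dots,X^N)-b\|_{f_b,A,B}^2\big),
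\]
where $\widehat b$ may use $\beta$, $L$, $\varepsilon$ and the entire paths on $[0,T]$.
\begin{theorem}\label{minimax}
Under Assumption \ref{ass}, for every $\beta\geqslant1$ and every large enough $L$, there exists $\mathfrak c>0$ such that, for all $N\geqslant1$ and $\varepsilon\in[0,1]$,
\[
\frac1{\mathfrak c}\leqslant
\frac{\mathcal R_N(\varepsilon)}{N^{-1}+\min\{\varepsilon^{2\beta/(\beta+2)},N^{-2\beta/(2\beta+1)}\}}
\leqslant\mathfrak c.
\]
\end{theorem}
We add some comments on its meaning and scope.
\begin{itemize}
\item The rate is parametric exactly when $\varepsilon=O(N^{-(\beta+2)/(2\beta)})$. It beats the usual rate exactly when $\varepsilon=o(N^{-(\beta+2)/(2\beta+1)})$. For Lipschitz drifts, these thresholds are $N^{-3/2}$ and $N^{-1}$. For every $\beta$, both are far below the precision $N^{-1/2}$ of the empirical warping function.
\item The case $\varepsilon=1$ carries no side information and recovers the known rate.
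\item The lower bound is a worst case statement, and the common warping function in Theorem \ref{pairs} may depend on $d$. The construction needs $t_0>0$ and a large $L$. We make no claim about $t_0=0$ or about small balls.
\end{itemize}

\section{Proofs}\label{sec_proofs}
\subsection{Proof of Proposition \ref{upper}}
Take $\varphi\in C_c^\infty(\R)$ and $\Phi(x)=\int_{-\infty}^x\varphi$. Since $\mathbb E\Phi(X_t)=\int\varphi(x)\mathbb P(X_t>x)dx$, It\^o's formula gives
\[
\int\varphi J_b=\int(b\varphi+\tfrac12\sigma^2\varphi')f_b.
\]
As $f_b$ and $J_b$ are continuous, this proves \eqref{flux}. Hence $\check b_N-b=(\widehat J_N-J_b)/f_b$. Finally, $\widehat J_N(x)$ is the average of $N$ independent variables with mean $J_b(x)$, bounded by $(T-t_0)^{-1}$.\qed

\subsection{Preliminaries for the lower bounds}\label{prelim}
Let $\Sigma(x)=\int_{x_0}^x1/\sigma$. If $X^*$ starts at $0$ and has drift $b^*$ and unit diffusion coefficient, then $\Sigma^{-1}(X^*)$ solves \eqref{sde} with
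\[
b=\sigma\cdot(b^*\circ\Sigma)+\tfrac12\sigma\sigma'.
\]
Its warping function is that of $X^*$ composed with $\Sigma$. Up to constants, this correspondence preserves bounded Lipschitz norms, local H\"older bounds, and uniform and local $\mathbb L^2$ distances. So, for Theorem \ref{pairs} and for the lower bounds, we may take $\sigma=1$ and $x_0=0$. All drifts in these constructions are odd, and we describe them on $\R_+$.

Let $\mathcal E$ be the Banach space of measurable functions on $\R_+$ with
\[
\|b\|_{\mathcal E}:=\operatorname*{ess\,sup}_{x\geqslant0}(1+x)^{3/2}|b(x)|<\infty.
\]
Take $b\in\mathcal E$, possibly complex valued, and $\re k\geqslant2\|b\|_{\mathcal E}+1$. The right-hand side of
\begin{equation}\label{riccati}
r(k,x)=-\int_0^\infty e^{-2ku}b(x+u)(1-r(k,x+u)^2)du
\end{equation}
is a contraction of $\{\|r\|_\infty\leqslant1/2\}$. Its fixed point is holomorphic in $(b,k)$. Set
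\[
U(x):=\int_0^xb,\qquad Z(k,x):=\frac{\exp(\int_0^xb(y)r(k,y)dy)}{1-r(k,0)}.
\]
Uniformly on bounded subsets of $\mathcal E$,
\begin{equation}\label{rZ}
|r(k,x)|\leqslant\frac{C(1+x)^{-3/2}}{\re k},\qquad|Z(k,x)-1|\leqslant\frac C{\re k}.
\end{equation}
Since $r'=2kr+b(1-r^2)$ and $Z'=brZ$, the functions
\begin{equation}\label{pj}
\mathsf p:=k^{-1}e^{U-kx}(1+r)Z,\qquad\mathsf j:=\tfrac12e^{U-kx}(1-r)Z
\end{equation}
satisfy
\begin{equation}\label{ode}
\mathsf p'=2b\mathsf p-2\mathsf j,\qquad\mathsf j'=-\tfrac{k^2}2\mathsf p,\qquad\mathsf j(0)=\tfrac12.
\end{equation}

Laplace transforms in time are always taken at $k^2/2$. Suppose that $b$ is real and that its odd extension is Lipschitz. By the Fokker--Planck equation and symmetry, the transforms of the density and of the flux solve \eqref{ode}, and the first is integrable in $x$. The Wronskian of the system is a multiple of $e^{2U}$, so there is only one such solution. Hence $\mathsf p$ and $2\mathsf j/k^2$ are the transforms of $p_t(x)$ and $\mathbb P(X_t>x)$.

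For a function $\mathsf h$ that is holomorphic and $O(e^{C|k|})$ on a right half-plane, put
\[
\mathcal T_t\mathsf h:=\frac1{2\pi i}\int_{\re k=\kappa}e^{k^2t/2}\mathsf h(k)k\,dk,\qquad\langle\mathsf h\rangle:=\Av[\mathcal T_t\mathsf h].
\]
These quantities do not depend on $\kappa$, and $\mathcal T_t$ is Laplace inversion along a parabola. Therefore
\begin{equation}\label{inv}
f_b=\langle\mathsf p\rangle,\qquad J_b=\langle\mathsf j\rangle,\qquad1-F_b=\langle2\mathsf j/k^2\rangle.
\end{equation}
We use \eqref{inv} as a definition for the other $b\in\mathcal E$. By \eqref{ode}, one always has
\begin{equation}\label{always}
f_b'=2bf_b-2J_b,\qquad J_b(0)=0,\qquad\int_0^\infty f_b=\tfrac12.
\end{equation}
Finally, if $\mathsf h$ is holomorphic and $|\mathsf h|\leqslant e^{C|k|}$ on $\{\re k\geqslant1\}$, the choice $\kappa=1+z/T$ gives
\begin{equation}\label{gauss}
|\langle e^{-kz}\mathsf h\rangle|\leqslant C'e^{-z^2/(2T)+C'z},\qquad z\geqslant0,
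\end{equation}
where $C'$ depends only on $C$, $t_0$ and $T$.

\subsection{Proof of Theorem \ref{pairs}}
We state three technical results, deduce the theorem, and then prove them.

The first controls the tails. Put $V(b):=J_b/f_b-J_0/f_0$. By \eqref{always},
\begin{equation}\label{logder}
\tfrac12(\log(f_{b+q}/f_b))'=q-V(b+q)+V(b).
\end{equation}
With $\kappa_x:=1+x/T$, define
\[
\mathcal Aq(x):=\int_0^\infty2\kappa_xe^{-2\kappa_xu}q(x+u)du.
\]
This operator has norm at most $1$ on $\mathcal E$.
\begin{lemma}\label{fredholm}
Every real $b^\circ\in C_c^\infty(0,\infty)$ has a neighborhood in $\mathcal E$ on which $V$ is a $C^1$ map into $\mathcal E$, the operator $DV(b)-\mathcal A/2$ is compact, and the functions $V(b)$ are uniformly Lipschitz on $\R_+$.
\end{lemma}

The second concerns a finite chain. Given $\theta=(m_1,\dots,m_4,\rho_1,\rho_2,\rho_3)\in(0,\infty)^7$, let $P(t)$ be the law of the chain on $\{1,2,3,4\}$ started at $1$, with rates
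\[
\lambda_j=\frac1{m_j\rho_j}\ \text{ from $j$ to $j+1$},\qquad\mu_j=\frac1{m_{j+1}\rho_j}\ \text{ from $j+1$ to $j$}.
\]
Any six positive rates arise in this way. The invariant law $\pi$ is proportional to $(m_i)$. The vector with coordinates $Y_j=\sum_{i\leqslant j}(P_i-\pi_i)$, $j\leqslant3$, solves
\begin{equation}\label{Y}
Y'=-HY,\qquad H:=\begin{pmatrix}\lambda_1+\mu_1&-\mu_1&0\\-\lambda_2&\lambda_2+\mu_2&-\mu_2\\0&-\lambda_3&\lambda_3+\mu_3\end{pmatrix}.
\end{equation}
Set
\[
g_{j,\tau}(t):=(1-\tau)\frac{P_j(t)}{m_j}+\tau\frac{P_{j+1}(t)}{m_{j+1}},\qquad
\gamma_j(t):=\int_0^1\frac{g_{j,\tau}(t)}{\Av[g_{j,\tau}]}d\tau,
\]
and define the $3\times3$ matrix $S_\theta$ by
\[
S_\theta e_j:=H\Av\Big[\int_0^te^{-(t-s)H}e_j\gamma_j(s)ds\Big].
\]
\begin{lemma}\label{sign}
There exist $\theta^+$ and $\theta^-$ such that $\det S_{\theta^+}>0>\det S_{\theta^-}$.
\end{lemma}

The third links the chain to a diffusion. Divide $[0,7]$ into four wells $O_i=[2i-2,2i-1]$ and three barriers $I_j=[2j-1,2j]$. For $\delta\in(0,1/2)$, let $\ell$ be the step function equal to $\log(m_i/\delta)$ on $O_i$, to $\log(2\delta/\rho_j)$ on $I_j$, and to $\log\delta$ on $(7,\infty)$. Fix a probability density $\chi\in C_c^\infty(0,1)$ and define
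\[
M(\delta y):=\exp\int_0^1\ell(y+\delta u)\chi(u)du,\qquad b_\theta:=\frac{M'}{2M}.
\]
Then $b_\theta$ is smooth and supported in $[\delta/2,7\delta]$, and $M=\delta$ on $[7\delta,\infty)$. On $[0,7]$, put
\[
m(y):=\delta M(\delta y),\quad\rho(y):=\frac{2\delta}{M(\delta y)},\quad
m^0:=\sum_im_i\mathbf 1_{O_i},\quad\rho^0:=\sum_j\rho_j\mathbf 1_{I_j}.
\]
For $\theta$ in a compact set, $m$ and $\rho$ are uniformly bounded and
\begin{equation}\label{close}
\|m-m^0\|_1+\|\rho-\rho^0\|_1\leqslant C\delta.
\end{equation}
With $\omega(x):=(f_{b_\theta}/M)(x\wedge7\delta)$, define for small $q\in\mathcal E$
\[
\Psi_\theta(q):=\big(\omega\log(f_{b_\theta+q}/f_{b_\theta})\big)'.
\]
Define also the linear maps $\mathcal I_\theta:\R^3\to\mathcal E$ and $a_\theta:\mathcal E\to\R^3$ by
\[
(\mathcal I_\theta c)(\delta y):=\frac1\delta\sum_jc_j(\rho\mathbf 1_{I_j})(y),\qquad
a_\theta(q)_j:=\int_{I_j}(qf_{b_\theta})(\delta y)dy.
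\]
\begin{proposition}\label{reduction}
For every compact $\Theta\subset(0,\infty)^7$, there exist $C,\delta_0>0$ such that the following holds for $\theta\in\Theta$ and $0<\delta\leqslant\delta_0$. If $D\Psi_\theta(0)q=\mathcal I_\theta c$, then
\[
|c-S_\theta a_\theta(q)|\leqslant C\delta|a_\theta(q)|.
\]
If moreover $a_\theta(q)=0$, then $q=0$.
\end{proposition}

\subsubsection{Steps of the proof}
Let $\Theta$ be the segment from $\theta^+$ to $\theta^-$. Fix $\delta\leqslant\delta_0$ so small that $7\delta<B$ and that every matrix within $C\delta$ of $S_{\theta^\pm}$ has a determinant of sign $\pm$.

\medskip\noindent\textbf{Step 1. Reduction to three equations.} By \eqref{logder},
\[
\Psi_\theta(q)=\omega'\log(f_{b_\theta+q}/f_{b_\theta})+2\omega\,(q-V(b_\theta+q)+V(b_\theta)).
\]
The function $\omega'$ vanishes beyond $7\delta$. By \eqref{pj} and \eqref{inv}, the logarithm restricted to $[0,7\delta]$ is a $C^1$ function of $q$ with values in the Lipschitz functions. So the first term has a compact derivative. By Lemma \ref{fredholm}, $D\Psi_\theta(0)$ is a compact perturbation of the invertible operator $\omega(2-\mathcal A)$.

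Hence the derivative at the origin of
\[
\mathcal F_\theta(q,c):=(\Psi_\theta(q)-\mathcal I_\theta c,\ a_\theta(q))
\]
is a Fredholm operator of index zero on $\mathcal E\times\R^3$. It is injective by Proposition \ref{reduction}, and therefore invertible.

The map $\mathcal F_\theta$ and its derivative are jointly continuous in $(\theta,q,c)$, and $\Theta$ is compact. The inverse function theorem gives $d_0>0$ and continuous maps $q(\theta,a)$ and $c(\theta,a)$ on $\Theta\times\{|a|\leqslant d_0\}$, of class $C^1$ in $a$, such that
\[
\mathcal F_\theta(q(\theta,a),c(\theta,a))=(0,a),\qquad\|q(\theta,a)\|_{\mathcal E}+|c(\theta,a)|\leqslant C|a|.
\]
By Proposition \ref{reduction} and the choice of $\delta$, the determinant of $\partial_ac(\theta^\pm,0)$ has sign $\pm$.

\medskip\noindent\textbf{Step 2. A zero on every small sphere.} Decrease $d_0$ if needed. For $d\leqslant d_0$, the Brouwer degree at $0$ of $c(\theta^\pm,\cdot)$ on $\{|a|<d\}$ is then $\pm1$. By homotopy invariance, there exist $\theta\in\Theta$ and $a$ with $|a|=d$ such that $c(\theta,a)=0$. Put $b=b_\theta$, $q=q(\theta,a)$ and $\widetilde b=b+q$. Then $\Psi_\theta(q)=0$, and
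\[
\|q\|_\infty\leqslant Cd,\qquad d=|a_\theta(q)|\leqslant C\|q\|_{2,0,7\delta}.
\]

\medskip\noindent\textbf{Step 3. Conclusion.} The function $\omega\log(f_{\widetilde b}/f_b)$ is constant. If this constant were not zero, $f_{\widetilde b}-f_b$ would have a strict constant sign, contrary to \eqref{always}. Thus $f_{\widetilde b}=f_b$.

By \eqref{logder}, $q=V(\widetilde b)-V(b)$. This function vanishes at $0$ and is Lipschitz, uniformly in $d$. The odd extensions of $b$ and $\widetilde b$ are therefore uniformly bounded, uniformly Lipschitz drifts with the same warping function on $\R$.

Finally, \eqref{flux} gives $\widetilde b=b+(J_{\widetilde b}-J_b)/f_b$ on $\R$. The derivatives of $b$ are bounded uniformly in $\theta\in\Theta$. By Remark \ref{facts}, local $C^\gamma$ bounds on $\widetilde b$ thus imply local $C^{\gamma+2}$ bounds. Starting from $\gamma=1/2$, we see that $\widetilde b$ is smooth, with local bounds that do not depend on $d$.\qed

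\subsubsection{Proof of Lemma \ref{fredholm}}
Let $b$ range over a small complex ball around $b^\circ$. All bounds below are uniform on this ball. First take $x$ large, and write $\kappa=\kappa_x$ and $k=\kappa+i\xi$. The functional
\[
\mathcal M[\mathsf h]:=\langle k^{-1}e^{-kx}\mathsf h\rangle/f_0(x)
\]
is integration against a complex measure in $\xi$, with $\mathcal M[1]=1$. Its density is bounded by $Ce^{-t_0\xi^2/2}$, because
\[
\Av[e^{\kappa^2t/2}]e^{-\kappa x}\leqslant Cx^{-2}e^{-x^2/(2T)}\leqslant Cf_0(x).
\]
The last inequality follows by keeping only $t\in[T-x^{-2},T]$ in the definition of $f_0$.

Let $\bar\kappa:=\mathcal M[k]=2J_0/f_0=\kappa+O(1)$. By \eqref{pj} and \eqref{inv},
\[
2V(b)(x)=\frac{\mathcal M[(k-\bar\kappa)Z]-\mathcal M[(k+\bar\kappa)rZ]}{\mathcal M[(1+r)Z]}.
\]
By \eqref{rZ} and Cauchy's estimate, $\partial_kZ=O(x^{-2})$ and $\partial_kr=O(x^{-7/2})$ on the line $\re k=\kappa$. The denominator is $1+O(x^{-1})$. Since $\mathcal M[k-\bar\kappa]=0$, the first term of the numerator is $O(x^{-2})$. By \eqref{riccati},
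\[
-\mathcal M[(k+\bar\kappa)rZ]=-2\kappa r(\kappa,x)+O(x^{-5/2})=\mathcal Ab(x)+O(x^{-5/2}).
\]
So $V(b)=\frac12\mathcal Ab+O(x^{-2})$, and in particular $V(b)=O(x^{-3/2})$.

Next, \eqref{ode} gives
\[
\Big(\frac{J_b}{f_b}\Big)'=-\frac{\mathcal M[k^2(1+r)Z]}{2\mathcal M[(1+r)Z]}-2b\frac{J_b}{f_b}+2\Big(\frac{J_b}{f_b}\Big)^2.
\]
Since $|k^2-\mathcal M[k^2]|\leqslant Cx(1+\xi^2)$, the same centering shows that the first term is $-\mathcal M[k^2]/2+O(x^{-1})$. Subtract the identity for $b=0$ and use $J_b/f_b=\bar\kappa/2+V(b)$. This yields $V(b)'=O(x^{-1/2})$. Direct differentiation gives $(\mathcal Ab)'=O(x^{-1/2})$.

On the remaining bounded range of $x$, the function $f_b$ stays away from zero if the ball is small. There, $V(b)$ and $\mathcal Ab$ are uniformly bounded and uniformly Lipschitz.

Thus $b\mapsto V(b)-\frac12\mathcal Ab$ is bounded for the norm $\sup(1+x)^2|\varphi(x)|+\|\varphi\|_{\rm Lip}$. Its point evaluations are holomorphic, so by Cauchy's formula it is holomorphic for this norm. The corresponding space embeds compactly in $\mathcal E$, by the Arzel\`a--Ascoli theorem. The three assertions follow.\qed

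\subsubsection{Proof of Lemma \ref{sign}}
For real $v_1,v_2,v_3$ and positive $\eta_1,\eta_2$, consider
\[
H_0:=\begin{pmatrix}v_1&-\eta_1&0\\-1&v_2&-\eta_2\\0&-1&v_3\end{pmatrix},\qquad
\Delta:=\det\big(\partial_{v_j}(e^{-t_0H_0})_{i1}\big)_{1\leqslant i,j\leqslant2}.
\]
\textbf{Step 1. The minor $\Delta$ takes both signs.} Let $H_1$ be the upper left $2\times2$ block of $H_0$. Take $v_3=-R$ and $\eta_2=R^{9/2}e^{-Rt_0}$, with $R\to\infty$. The vector $y(t)$ of the first two coordinates of $e^{-tH_0}e_1$ satisfies
\[
y(t)=e^{-tH_1}e_1+\eta_2\iint_{s,s'\geqslant0,\ s+s'\leqslant t}e^{R(t-s-s')}y_2(s')e^{-sH_1}e_2\,ds\,ds'.
\]
On $[0,t_0]$, this gives first $|y(t)|\leqslant Ce^{Rt}$, and then $|y(t)-e^{-tH_1}e_1|\leqslant C\eta_2e^{Rt}$. Replacing $y_2(s')$ by $(e^{-s'H_1})_{21}$ therefore costs $O(\eta_2^2e^{Rt_0})$. Extending the resulting integral to $\R_+^2$ costs $O(\eta_2)$. Hence
\[
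y(t_0)=e^{-t_0H_1}e_1+\frac{R^{9/2}}{((R+v_1)(R+v_2)-\eta_1)^2}\binom{\eta_1}{R+v_1}+o(1).
\]
This holds uniformly for bounded complex $(v_1,v_2)$, so it can be differentiated:
\[
-\nabla y_1(t_0)=(\alpha_1,\alpha_2)+o(1),\qquad-\nabla y_2(t_0)=R^{1/2}((1,2)+o(1)),
\]
where $\alpha_j:=\int_0^{t_0}(e^{-(t_0-s)H_1})_{1j}(e^{-sH_1})_{j1}ds$. Thus $R^{-1/2}\Delta\to2\alpha_1-\alpha_2$.

Take $\eta_1=4n^2$, and $(v_1,v_2)=(3n,0)$ or $(0,3n)$. The eigenvalues of $H_1$ are $-n$ and $4n$. The spectral projection for $-n$ is $\Pi=(4n-H_1)/(5n)$, and $\alpha_j\sim t_0e^{nt_0}\Pi_{1j}\Pi_{j1}$ as $n\to\infty$. The pair $(\Pi_{11}^2,\Pi_{12}\Pi_{21})$ equals $(1,4)/25$ in the first case and $(16,4)/25$ in the second. Fixing $n$ large and then $R$ large gives $\Delta<0$ and $\Delta>0$, respectively.

\medskip\noindent\textbf{Step 2. From $\Delta$ to $\det S_\theta$.} Fix $H_0$ with $\Delta\ne0$. Let $\Lambda\to\infty$, put $\phi:=\Av[e^{-\Lambda t}]$, and choose $\theta$ with
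\[
\lambda_j=\Lambda+v_j,\qquad\mu_1=\eta_1/\Lambda,\qquad\mu_2=\eta_2/\Lambda,\qquad\mu_3=\Lambda^{9/2}\phi.
\]
Since $t_0>0$, the number $\phi$ is exponentially small. By detailed balance, $\pi_4\to1$ and
\begin{equation}\label{pi}
\Lambda^{1-j}\pi_j\asymp\Lambda^{j-3/2}\phi,\qquad j\leqslant3.
\end{equation}
With $D:=\operatorname{diag}(1,\Lambda,\Lambda^2)$, one has $\widetilde H:=D^{-1}HD=\Lambda+H_0+O(1/\Lambda)$ and $D^{-1}Y(0)\to e_1$. By \eqref{Y}, uniformly on $[0,T]$,
\begin{equation}\label{transient}
\Lambda^{1-j}(P_j(t)-\pi_j)=e^{-\Lambda t}((e^{-tH_0})_{j1}+o(1)),\qquad j\leqslant3,
\end{equation}
and $P_4(t)-\pi_4=O(\Lambda^2e^{-\Lambda t})$.

The function $\gamma_j$ is a positive multiple of $\widetilde\gamma_j:=\Lambda^{1-j}(P_j+\vartheta_j\mu_jP_{j+1}/\lambda_j)$, where
\[
\vartheta_j:=\frac{\int_0^1\tau(1-\tau+\tau\zeta_j)^{-1}d\tau}{\int_0^1(1-\tau)(1-\tau+\tau\zeta_j)^{-1}d\tau},\qquad
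\zeta_j:=\frac{\Av[P_{j+1}]/\pi_{j+1}}{\Av[P_j]/\pi_j}.
\]
One has $\vartheta_j\leqslant1$ if $\zeta_j\geqslant1$, and $\vartheta_j\leqslant2+2\log(1/\zeta_j)$ otherwise. By \eqref{pi} and \eqref{transient}, $\Av[P_1]/\pi_1=O(\Lambda^{1/2})$ and $\Av[P_i]/\pi_i\to1$ for $i\geqslant2$. So $\vartheta_j=O(\log\Lambda)$, and
\[
\widetilde\gamma_j(t)=e^{-\Lambda t}((e^{-tH_0})_{j1}+o(1))+(1+\vartheta_j)\Lambda^{1-j}\pi_j.
\]

For large $\Lambda$, $\det H>0$. Hence $\det S_\theta$ has the sign of $\det(C_1,C_2,C_3)$, where
\[
C_j:=\frac1\phi\Av\Big[\int_0^te^{-(t-s)\widetilde H}e_j\widetilde\gamma_j(s)ds\Big].
\]
The probability measure proportional to $e^{-\Lambda t}dt$ on $[t_0,T]$ concentrates at $t_0$. The two terms of $\widetilde\gamma_j$ therefore give
\[
C_j=-\partial_{v_j}e^{-t_0H_0}e_1+o(1)+K_j(e_j+o(1)),\qquad K_j:=(1+\vartheta_j)\frac{\pi_j}{\Lambda^j\phi}.
\]
By \eqref{pi}, $K_j\asymp(1+\vartheta_j)\Lambda^{j-5/2}$. Thus $K_1,K_2\to0$ and $K_3\to\infty$, and so $\det(C_1,C_2,C_3)/K_3\to\Delta$. Step 1 completes the proof.\qed

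\subsubsection{Proof of Proposition \ref{reduction}}
Write $b=b_\theta$. Here the constants do not depend on $\theta\in\Theta$, on small $\delta$, or on $k$.

\medskip\noindent\textbf{Step 1. A boundary value problem.} For $\re k\geqslant1$, consider on $[0,7]$
\begin{equation}\label{bvp}
\begin{gathered}
u'=-\rho v+\varphi_1,\qquad v'=-\tfrac{k^2}2mu+\varphi_2,\\
v(0)=\alpha_0,\qquad v(7)=\tfrac{\delta k}2u(7)+\alpha_7.
\end{gathered}
\end{equation}
We include the case $\delta=0$, with coefficients $m^0$ and $\rho^0$. We claim that the solution exists, is unique, and satisfies
\begin{equation}\label{bvpbound}
\|u\|_\infty+\|v\|_\infty\leqslant e^{C|k|}(\|\varphi_1\|_1+\|\varphi_2\|_1+|\alpha_0|+|\alpha_7|).
\end{equation}
Gronwall's lemma applied to $(ku,v)$ bounds the propagator by $e^{C|k|}$. By variation of constants, it is enough to show that $|v(0)|\geqslant e^{-C|k|}$ for the solution of the homogeneous system with $u(7)=1$ and $v(7)=\delta k/2$. Integrating $(\overline uv)'=-\rho|v|^2-k^2m|u|^2/2$ gives
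\[
\re\frac{\overline{u(0)}v(0)}k\geqslant\frac\delta2+\frac12\int_6^7m|u|^2.
\]
By \eqref{close}, $|u-1|\leqslant\delta e^{C_0|k|}$ on $[6,7]$ for some $C_0$. If this bound is at most $1/2$, the integral is at least $m_4/8$. Otherwise, $\delta\geqslant e^{-C_0|k|}/2$. In both cases the claim follows, since $|u(0)|\leqslant e^{C|k|}$.

The solution is holomorphic in $k$ when the data are. We use this to extend the transforms below to $\re k\geqslant1$, where \eqref{gauss} applies.

\medskip\noindent\textbf{Step 2. The unperturbed diffusion.} On $[0,7\delta]$, use the variable $y=x/\delta$, and put $\mathsf g:=\mathsf p/M$. Beyond $7\delta$, the drift vanishes, so $\mathsf p$ is a multiple of $e^{-kx}$ and $\mathsf j=k\mathsf p/2$. Hence $(\mathsf g,\mathsf j)$ solves \eqref{bvp} with $\alpha_0=1/2$ and all other data zero.

Let $\mathsf g^0$ be the corresponding solution for $\delta=0$. In that case \eqref{bvp} is the transformed forward equation of the chain. So $\mathsf g^0$ is the transform of $P_i/(2m_i)$ on $O_i$, and it is affine on each $I_j$. By \eqref{close} and \eqref{bvpbound},
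\begin{equation}\label{gclose}
\|\mathsf g-\mathsf g^0\|_\infty\leqslant\delta e^{C|k|}.
\end{equation}
In particular, $G:=\langle\mathsf g\rangle$ is within $O(\delta)$ of $G^0:=\langle\mathsf g^0\rangle\geqslant1/C$.

Write $\mathsf g_7$ for the value of $\mathsf g$ at $y=7$, and set
\[
\Gamma(z):=f_b(7\delta+z)/\delta=\langle e^{-kz}\mathsf g_7\rangle,\qquad z\geqslant0.
\]
We need three properties of $\Gamma$.
\begin{enumerate}
\item[(a)] On any fixed compact interval, $\Gamma$ and $-\Gamma'$ lie between two positive constants when $\delta$ is small.
\item[(b)] The function $z\mapsto z^{-1}e^{z^2/(2T)}\Gamma(z)$ is nonincreasing.
\item[(c)] $C^{-1}e^{-5z^2/(8T)}\leqslant\Gamma(z)\leqslant Ce^{-z^2/(2T)+Cz}$.
\end{enumerate}
By \eqref{gclose}, it suffices to check (a) for $\delta=0$. By \eqref{Y}, $P_4'(t)=\lambda_1(e^{-tH})_{31}>0$ for $t>0$. Since $e^{-kz}/k$ is the transform of the heat kernel, for $\delta=0$ we have
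\[
-\Gamma'(z)=\frac1{m_4}\Av\Big[\int_0^tP_4'(t-s)\frac{e^{-z^2/(2s)}}{\sqrt{2\pi s}}ds\Big]>0.
\]
As $\Gamma(\infty)=0$, this proves (a).

For $\delta>0$ and $z>0$, with $g(t):=p_t(7\delta)/\delta\geqslant0$,
\[
\Gamma(z)=\Av\Big[\int_0^tg(t-s)\frac{ze^{-z^2/(2s)}}{\sqrt{2\pi s^3}}ds\Big].
\]
This gives (b). By \eqref{gclose}, $g(t)=\mathcal T_t\mathsf g_7\geqslant1/C$ on $[T/20,T/10]$. Keep only $t\geqslant9T/10$ and $t-s\in[T/20,T/10]$, so that $s\geqslant4T/5$. This proves the lower bound in (c) for $z\geqslant1$, and (a) covers $z\leqslant1$. The upper bound is \eqref{gauss}.

\medskip\noindent\textbf{Step 3. A contraction on the half-line.} By (a) and (b), $\Gamma$ is decreasing for small $\delta$. So
\[
\nu_z(du):=-\frac{2\Gamma'(z+2u)}{\Gamma(z)}du
\]
is a probability measure on $\R_+$. Put $w(z):=e^{z^2/(4T)}$ and
\[
\mathcal NQ(z):=\frac12\int_0^\infty(Q(z+u)-Q(u))\nu_z(du).
\]
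We claim that, for every bounded $Q$,
\begin{equation}\label{contract}
\|Q/w\|_\infty\leqslant C\|(Q-\mathcal NQ)/w\|_\infty.
\end{equation}
Let $|\mathcal N|$ be the operator whose kernel is the total variation of the kernel of $\mathcal N$. By an integration by parts and (b),
\[
\int\frac{w(z+u)}{w(z)}\nu_z(du)\leqslant1+\int_0^\infty\frac{z+u}{2T}\Big(1+\frac{2u}z\Big)e^{-3zu/(2T)}du.
\]
The right-hand side tends to $4/3$ as $z\to\infty$. Also $w(u)\leqslant w(z+u)/w(z)$. So there is $z_0$, depending only on $T$, such that
\[
|\mathcal N|w\leqslant\tfrac34w\quad\text{and}\quad|\mathcal N|1\leqslant1\quad\text{on }[z_0,\infty).
\]
For $z\leqslant z_0$, an integration by parts and (c) give $|\mathcal N|w(z)\leqslant C$. By (a), both $\nu_z$ and its translate by $z$ have density at least some $\eta>0$ on $[z_0,z_0+1]$. These common parts cancel in $\mathcal N$, so $|\mathcal N|1(z)\leqslant1-\eta$.

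For a small fixed $\tau>0$, it follows that
\[
|\mathcal N|(1+\tau w)\leqslant\frac{1+3\tau/4}{1+\tau}(1+\tau w)\quad\text{on }\R_+.
\]
Thus $\mathcal N$ is a strict contraction for the weight $1+\tau w$, which is comparable to $w$. This proves \eqref{contract}.

\medskip\noindent\textbf{Step 4. The linearized equations.} Assume that $D\Psi_\theta(0)q=\mathcal I_\theta c$. A dot denotes the derivative with respect to the drift in the direction $q$. The function $M$ is held fixed, so $\dot{\mathsf g}=\dot{\mathsf p}/M$. By \eqref{ode},
\[
\dot{\mathsf p}'=2b\dot{\mathsf p}+2q\mathsf p-2\dot{\mathsf j},\qquad\dot{\mathsf j}'=-\tfrac{k^2}2\dot{\mathsf p},\qquad\dot{\mathsf j}(0)=0.
\]
Set $\psi(y):=(qf_b)(\delta y)$ and $Q(z):=\int_0^zq(7\delta+u)du$. The function $Q$ is bounded, and $a:=a_\theta(q)$ has coordinates $a_j=\int_{I_j}\psi$.

At $x=7\delta+z$, the system reads $\partial_z^2\dot{\mathsf g}-k^2\dot{\mathsf g}=2\mathsf g_7\partial_z(Q'e^{-kz})$. Its bounded solution with value $\dot{\mathsf g}_7$ at $z=0$ is
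\begin{equation}\label{outside}
\dot{\mathsf g}=(\dot{\mathsf g}_7+2\mathsf g_7Q(z))e^{-kz}-2k\mathsf g_7\int_0^\infty e^{-k(z+2u)}(Q(z+u)-Q(u))du.
\end{equation}
In this region, $\dot{\mathsf j}=\delta(Q'\mathsf g_7e^{-kz}-\partial_z\dot{\mathsf g}/2)$. Evaluating this at $z=0$, we find that $(\dot{\mathsf g},\dot{\mathsf j})$ solves \eqref{bvp} with $\varphi_2=0$, $\alpha_0=0$ and
\begin{equation}\label{data}
\varphi_1=\rho\psi\frac{\mathsf g}G,\qquad\alpha_7=2\delta k^2\mathsf g_7\int_0^\infty e^{-2ku}Q(u)du.
\end{equation}

Put $n_1:=\|\rho\psi\|_1$ and $n_2:=\|Q/w\|_\infty$. By \eqref{bvpbound} and linearity, at each $y\in[0,7]$ the functions $\dot{\mathsf g}$, $k^2\dot{\mathsf g}$ and $\dot{\mathsf j}$ have the form
\[
n_1\mathsf h_1(k)+\delta\mathsf h_2(k)\int_0^\infty e^{-2ku}Q(u)du,
\]
with $\mathsf h_1,\mathsf h_2$ holomorphic and bounded by $e^{C|k|}$. Apply \eqref{gauss} at $z$ and at $z+2u$, and integrate against $w(u)du$. If $\mathsf h$ is any of these three functions, we obtain
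\begin{equation}\label{three}
|\langle e^{-kz}\mathsf h\rangle|\leqslant Ce^{-z^2/(2T)+Cz}(n_1+\delta n_2).
\end{equation}

Now $D\Psi_\theta(0)q=(\omega\dot f/f_b)'$. Beyond $7\delta$, the hypothesis therefore says that $\dot f/f_b$ is constant. By \eqref{outside},
\[
\frac{\dot f}{f_b}(7\delta+z)=\frac{\langle e^{-kz}\dot{\mathsf g}_7\rangle}{\Gamma(z)}+2(Q-\mathcal NQ)(z),
\]
and the last term vanishes at $z=0$. Combining (c), \eqref{contract} and \eqref{three} gives $n_2\leqslant C(n_1+\delta n_2)$. Hence $n_2\leqslant Cn_1$ for small $\delta$.

On $[0,7\delta]$, one has $\omega\dot f/f_b=\langle\dot{\mathsf g}\rangle$, whose derivative in $y$ is $\rho(\psi-\langle\dot{\mathsf j}\rangle)$. There the hypothesis reads
\begin{equation}\label{inside}
\psi=\langle\dot{\mathsf j}\rangle+\sum_jc_j\mathbf 1_{I_j}.
\end{equation}
By \eqref{three}, $|\langle\dot{\mathsf j}\rangle|\leqslant Cn_1$ and $|\langle\dot{\mathsf j}\rangle'|\leqslant Cn_1m$. By \eqref{close}, the integrals of $m$ over the barriers and of $\rho$ over the wells are $O(\delta)$. Thus $|\psi-a_j|\leqslant C\delta n_1$ on $I_j$ and $|\psi|\leqslant Cn_1$ on the wells, and
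\begin{equation}\label{source}
\Big\|\rho\psi-\sum_j\rho_ja_j\mathbf 1_{I_j}\Big\|_1\leqslant C\delta(n_1+|a|).
\end{equation}
For small $\delta$, it follows that $n_1+n_2\leqslant C|a|$. In particular, $a=0$ implies $q=0$.

\medskip\noindent\textbf{Step 5. The limiting matrix.} Let $(u,v)$ solve \eqref{bvp} with $\delta=0$, with $\varphi_1=\sum_j\rho_ja_j\mathbf 1_{I_j}\mathsf g^0/G^0$, and with all other data zero. By \eqref{close}, \eqref{bvpbound}, \eqref{gclose}, \eqref{data} and \eqref{source},
\[
\|\dot{\mathsf j}-v\|_\infty\leqslant\delta e^{C|k|}|a|.
\]
The function $v$ has a constant value $v_j$ on $I_j$, and $u$ has a constant value $u_i$ on $O_i$. Integrating \eqref{inside} over $I_j$ gives $c_j=a_j-\langle v_j\rangle+O(\delta|a|)$.

Let $\widehat\gamma_j$ be the transform of $\gamma_j$, and put $v_0=v_4=0$. The system becomes
\[
\tfrac{k^2}2m_iu_i=v_{i-1}-v_i,\qquad u_{j+1}-u_j=\rho_j(a_j\widehat\gamma_j-v_j).
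\]
So $\mathsf y:=2k^{-2}(v_1,v_2,v_3)^\top$ solves $(k^2/2+H)\mathsf y=\sum_ja_j\widehat\gamma_je_j$. Since $\Av[\gamma_j]=1$,
\[
(a_j-\langle v_j\rangle)_{j\leqslant3}=H\langle\mathsf y\rangle=S_\theta a.
\]
This proves the proposition.\qed

\subsection{Proof of Theorem \ref{minimax}}
By Remark \ref{facts}, $f_b$ lies between two positive constants on $[A,B]$, uniformly over $\mathcal B(\beta,L)$. So we may use the loss $\|\cdot\|_{2,A,B}^2$. In the upper bounds, estimators of $f_b$ that appear in a denominator are truncated to this range.

\medskip\noindent\textbf{Step 1. Upper bounds.} Proposition \ref{upper} covers $\varepsilon=0$. By Remark \ref{facts}.(2), applied with a non-integer $\gamma\in(\beta-1,\beta)$, the functions $f_b$ and $J_b$ are bounded in $C^\beta([A-1,B+1])$. By \eqref{flux}, $f_b$ is then bounded in $C^{\beta+1}([A-1,B+1])$.

Let $K\in C_c^\infty(-1,1)$ be a kernel of order $\lceil\beta\rceil+1$. For $h\leqslant1$, the functions $(K_h*\widetilde F)'$ and $(K_h*\widetilde F)''$ approximate $f_b$ and $f_b'$ on $[A,B]$ with error $O(h^\beta+\varepsilon h^{-2})$. Substitute them in $\check b_N$ with $h=\varepsilon^{1/(\beta+2)}$. This gives
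\[
\mathcal R_N(\varepsilon)\leqslant C(N^{-1}+\varepsilon^{2\beta/(\beta+2)}).
\]

Alternatively, ignore $\widetilde F$ and use the Nadaraya--Watson estimator of \cite{MR23}. The statistics
\[
\frac1{N(T-t_0)}\sum_{i=1}^N\int_{t_0}^TK_h(x-X_t^i)dX_t^i,\qquad\frac1N\sum_{i=1}^N\Av[K_h(x-X_t^i)]
\]
have means $K_h*(bf_b)$ and $K_h*f_b$, so their biases are $O(h^\beta)$. By Jensen's inequality and It\^o's isometry, their variances are $O(1/(Nh))$. With $h=N^{-1/(2\beta+1)}$, their ratio has risk $O(N^{-2\beta/(2\beta+1)})$. The better of the two procedures gives the upper bound.

\medskip\noindent\textbf{Step 2. The lower bound $1/N$.} Apply Theorem \ref{pairs} with $d=d_0N^{-1/2}$, and supply $\widetilde F=F_b=F_{\widetilde b}$. By Girsanov's theorem, the Kullback--Leibler divergence between the two laws of the sample is
\[
\frac N2\mathbb E_b\int_0^T\frac{(b-\widetilde b)^2}{\sigma^2}(X_t)dt\leqslant CNd^2\leqslant C.
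\]
The two-point bound \cite[Theorem 2.2]{T09} yields $\mathcal R_N(\varepsilon)\geqslant1/(CN)$ for every $\varepsilon\geqslant0$.

\medskip\noindent\textbf{Step 3. The nonparametric lower bound.} Let $\varepsilon>0$, and reduce to $\sigma=1$ and $x_0=0$ as in Subsection \ref{prelim}. For $0<h\leqslant B\wedge1$, $n=\lfloor B/h\rfloor$ and $\iota\in\{0,1\}^n$, consider the odd drifts given on $\R_+$ by
\[
b_\iota(x):=h^\beta\sum_{i=0}^{n-1}\iota_i\chi''(x/h-i).
\]
They are bounded in $\mathcal E$ and in $C^\beta(\R)$, so they are admissible for large $L$. The primitives $U=\int_0^\cdot b_\iota$ and $U_2=\int_0^\cdot U$ are supported in $[0,B]$, with $U=O(h^{\beta+1})$ and $U_2=O(h^{\beta+2})$.

Fix a large $\kappa$ and let $\re k=\kappa$. By \eqref{riccati}, $r=O(h^\beta)$. Since $\beta\geqslant1$, the nonlinear term in \eqref{riccati} is $O(h^{3\beta})=O(h^{\beta+2})$. Two integrations by parts give
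\begin{align*}
r(k,x)&=U(x)+2kU_2(x)-4k^2\int_0^\infty e^{-2ku}U_2(x+u)du+O(h^{\beta+2})\\
&=U(x)+O(|k|^2h^{\beta+2}).
\end{align*}
Hence $r(k,0)$ and $\int_0^xb_\iota r$ are $O(|k|^2h^{\beta+2})$. It follows that both $Z$ and $e^U(1-r)$ are $1+O(|k|^2h^{\beta+2})$. By \eqref{pj}, \eqref{inv} and symmetry,
\[
\|F_{b_\iota}-F_0\|_\infty\leqslant Ch^{\beta+2}.
\]

Take for $h$ a small constant multiple of $\varepsilon^{1/(\beta+2)}\wedge N^{-1/(2\beta+1)}$. Then $\widetilde F=F_0$ can be supplied for every $\iota$. By Remark \ref{facts}.(1), changing one coordinate of $\iota$ gives a Kullback--Leibler divergence at most $CNh^{2\beta+1}\leqslant C$. The bumps have disjoint supports and squared $\mathbb L^2$ norms of order $h^{2\beta+1}$. Assouad's lemma \cite[Theorem 2.12]{T09} yields
\[
\mathcal R_N(\varepsilon)\geqslant\frac{nh^{2\beta+1}}C\geqslant\frac1C\min\{\varepsilon^{2\beta/(\beta+2)},N^{-2\beta/(2\beta+1)}\}.
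\]
Together with Step 2, this proves the lower bound.\qed

\begin{thebibliography}{99}
\bibitem{CZZ25} D. Cen, W. Zhang and Z. Zhang. An efficient iteration method to reconstruct the drift term from the final measurement. arXiv:2510.10940, 2025.
\bibitem{C15} G. Chagny. Adaptive warped kernel estimators. \emph{Scand. J. Stat.} 42, 2015.
\bibitem{CGC20} F. Comte and V. Genon-Catalot. Nonparametric drift estimation for i.i.d. paths of stochastic differential equations. \emph{Ann. Statist.} 48, 2020.
\bibitem{D05} A. Dalalyan. Sharp adaptive estimation of the drift function for ergodic diffusions. \emph{Ann. Statist.} 33, 2005.
\bibitem{DMH22} L. Della Maestra and M. Hoffmann. Nonparametric estimation for interacting particle systems: McKean--Vlasov models. \emph{Probab. Theory Related Fields} 182, 2022.
\bibitem{DDM21} C. Denis, C. Dion-Blanc and M. Martinez. A ridge estimator of the drift from discrete repeated observations of the solution of a stochastic differential equation. \emph{Bernoulli} 27, 2021.
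\bibitem{EHJT13} E. Ekstr\"om, D. Hobson, S. Janson and J. Tysk. Can time-homogeneous diffusions produce any distribution? \emph{Probab. Theory Related Fields} 155, 2013.
\bibitem{G25} V. Guan, J. Janssen, N. Lanzetti, A. Terpin, G. Schiebinger and E. Robeva. Gradient-flow SDEs have unique transient population dynamics. \emph{AISTATS}, 2026. arXiv:2505.21770.
\bibitem{H26} Y. Huang. Nonparametric drift estimation for multidimensional stochastic differential equations under censoring. arXiv:2607.24088, 2026.
\bibitem{I91} V. Isakov. Inverse parabolic problems with the final overdetermination. \emph{Comm. Pure Appl. Math.} 44, 1991.
\bibitem{K64} M. A. Krasnosel'skii. \emph{Topological Methods in the Theory of Nonlinear Integral Equations.} Pergamon, 1964.
\bibitem{K04} Y. Kutoyants. \emph{Statistical Inference for Ergodic Diffusion Processes.} Springer, 2004.
\bibitem{LSU68} O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva. \emph{Linear and Quasi-linear Equations of Parabolic Type.} AMS, 1968.
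\bibitem{MR23} N. Marie and A. Rosier. Nadaraya--Watson estimator for i.i.d. paths of diffusion processes. \emph{Scand. J. Stat.} 50, 2023.
\bibitem{MR24} N. Marie and A. Rosier. Warped kernel estimator for i.i.d. paths of diffusion processes. arXiv:2403.00186, 2024.
\bibitem{MPZ21} S. Menozzi, A. Pesce and X. Zhang. Density and gradient estimates for non degenerate Brownian SDEs with unbounded measurable drift. \emph{J. Differential Equations} 272, 2021.
\bibitem{PSV09} Y. Pokern, A. M. Stuart and E. Vanden-Eijnden. Remarks on drift estimation for diffusion processes. \emph{Multiscale Model. Simul.} 8, 2009.
\bibitem{SD26} R. Schwank and M. Drton. Non-parametric recovery of causal diffusion mechanisms from steady-state observations. arXiv:2606.30467, 2026.
\bibitem{T09} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation.} Springer, 2009.
\end{thebibliography}
\end{document}
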